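# Sharp Adversarially Robust Generalization Bounds for Graph Convolutional Networks under Edge Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known PAC-Bayesian robust generalization bounds for the graph convolutional network (GCN) do not change when the adversary may rewire the graph. This suggests that edge attacks are statistically free. We show that their cost is hidden in the width factor of those bounds, and we determine it up to logarithmic factors at every fixed depth. Let $\rho$ be the feature norm times the product of the Frobenius norms of the weights, divided by the margin. Without an attack, $l$-layer GCNs of unlimited width generalize uniformly from $\tilde\Theta(\rho^2)$ samples, whatever the degrees. Under edge attacks that produce graphs of maximum degree $d$, the worst-case number of samples is

$$\tilde\Theta\Big(\rho^2\min\Big\{d^{\,l-1},\ \min_{1\le J\le l-1}\big(\rho^2d^{J(J-1)/2}\big)^{\frac1{J+1}}\Big\}\Big).$$

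For large degrees this is $\tilde\Theta(\rho^3)$. For small margins it is $\tilde\Theta(\rho^2d^{\,l-1})$, so the exponential dependence on the degree, which is unnecessary in the standard setting, is necessary under attack. The lower bound holds on regular graphs of polynomial size, for an adversary who changes an arbitrarily small fixed fraction of the edges at each node.

**Keywords:** adversarially robust generalization bounds, edge attacks, graph neural networks, lower bounds

## 1. Introduction

Graph neural networks (GNNs), and the GCN of Kipf and Welling (2017) in particular, are standard models for graph classification. Their predictions can be changed by inserting or deleting edges (Dai et al., 2018; Zügner et al., 2018). Such an attack has no counterpart for ordinary deep neural networks (DNNs): it leaves the features intact and changes how hidden representations are mixed in every layer.

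In the standard setting, Liao et al. (2021) prove a margin bound for $l$-layer GCN with a factor $d^{(l-1)/2}$, where $d$ is the maximum degree. Sun and Lin (2024) remove this factor and allow an adversary. Their bound on the robust generalization error is

$$\mathcal O\left(\sqrt{\frac{(B+\epsilon)^2l^2\,h\log(lh)\,\Phi(f_w)+\log(ml/\delta)}{\gamma^2m}}\right),\qquad \Phi(f_w)=\prod_{k=1}^l\|W_k\|_2^2\sum_{k=1}^l\frac{\|W_k\|_F^2}{\|W_k\|_2^2}.\tag{1}$$

Here $h$ is the width, $B$ bounds the features, $\epsilon$ is the radius of a feature attack, $\gamma$ is the margin, and $m$ is the sample size. The adversary may replace the adjacency matrix arbitrarily, yet no term of (1) reflects this. Sun and Lin conclude that edge attacks can be disregarded as far as generalization is concerned.

However, when the Frobenius norms are bounded, no factor $h$ is needed in the standard setting. The factor in (1) may therefore be paying for the attack. We ask what edge attacks cost when the width is unlimited.

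We answer this with matching upper and lower bounds. Let $F$ bound $\prod_k\|W_k\|_F$, and put $\rho=BF/\gamma$. At fixed depth and up to logarithmic factors, the worst-case number of samples needed for uniform margin generalization is as follows.

| Setting | Samples |
|---|---|
| No attack, any degree | $\rho^2$ |
| Edge attack, $\rho\le d$ | $\rho^3$ |
| Edge attack, $d^{(J-1)(J+2)/4}\le\rho\le d^{J(J+3)/4}$, $\ 2\le J\le l-1$ | $\rho^2\big(\rho^2d^{J(J-1)/2}\big)^{1/(J+1)}$ |
| Edge attack, $\rho\ge d^{(l-1)(l+2)/4}$ | $\rho^2d^{\,l-1}$ |

Thus edge attacks are not free. In the last regime the generalization error contains exactly the factor $d^{(l-1)/2}$ of Liao et al. On the other hand, even an adversary who may choose among all graphs on $n$ nodes costs at most a factor $\rho$ in samples, up to logarithms.

For the upper bound, we show that the hidden vectors an adversary can produce form a set of small entropy. This set depends on the weights, and the main step is to split the networks into few groups that share one discretization of it. For the lower bound, the adversary writes a proof into the edges. The message passing layers deliver the whole proof to every node, and the last hidden layer checks it against a codeword stored in the weights.

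**Notations.** We write $[k]=\{1,\dots,k\}$, and $\mathbf 1$ is the all-one column vector. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices. The $\xi_i$ are independent uniform signs, and $c,C$ are positive constants that may change between lines. The symbols $\lesssim$, $\tilde{\mathcal O}$, $\tilde\Omega$ and $\tilde\Theta$ hide logarithmic factors, which are specified where the results are stated.

Section 2 reviews related work and Section 3 gives the setting. Section 4 presents the results, and Section 5 discusses their limits. The remaining proofs are in Appendix A.

## 2. Related Work

**Generalization Bounds.** Bartlett et al. (2017) and Neyshabur et al. (2018) give spectrally normalized margin bounds for DNNs. Golowich et al. (2018) obtain width-free bounds from the product of Frobenius norms, and Lemma 4.3(i) below adapts their peeling argument. Arora et al. (2018) and Hsu et al. (2021) use low-rank or sparse compression. For GNNs, Garg et al. (2020) work with computation trees, as we do. Liao et al. (2021) and Ju et al. (2023) use PAC-Bayesian analysis.

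**Adversarial Attack and Defense.** Edge attacks are usually limited by a global budget (Zügner and Günnemann, 2019) or by a local budget proportional to each degree (Gosch et al., 2023). We prove lower bounds for both.

**Adversarial Generalization.** Mustafa et al. (2022) cover the perturbation set and then apply sup-norm covering numbers. We use this idea for hidden representations, where the set to be covered depends on the network. Xiao et al. (2024) reduce the width dependence for DNNs to a logarithm under entrywise $\ell_1$ constraints. The closest works are Sun and Lin (2024) and Liang et al. (2026), discussed in Section 4.3. For abstract classes, Montasser et al. (2019) show that robust uniform convergence can fail altogether. Hanneke and Shaeiri (2026) show that improper learners nevertheless attain the standard VC rates.

**Tools for the Lower Bound.** Storing one vector per input index in a weight matrix is an idea used by Magen and Shamir (2023). Our verifier is a simple proof of proximity in the spirit of Ben-Sasson et al. (2006). It uses expander codes (Sipser and Spielman, 1996), nested as in Kumar and Mon (2024).

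## 3. Preliminaries

### 3.1 Problem Setup

A sample is a pair $(G,y)$ with $y\in[K]$ and $G=(X,A)$. Here $X\in\mathbb R^{n\times h_0}$ is the feature matrix, and $A$ is the adjacency matrix of a simple undirected graph. The training set $S$ consists of $m$ independent samples from a distribution $\mathcal D$. We assume the usual measurability conditions.

**GCN.** Let $P_A=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $\tilde D$ is the degree matrix of $A+I$. It is nonnegative and satisfies $\|P_A\|_2\le1$. Let $l\ge2$ and $L=l-1$, and let $\sigma$ be the ReLU. The network is

$$H_0=X,\qquad H_k=\sigma(P_AH_{k-1}W_k)\quad(k\in[L]),\qquad f_w(G)=\tfrac1n\mathbf 1^\top H_LW_l .$$

**Edge Attack.** An edge attack assigns to each $G$ a nonempty set $\mathcal A(G)$ of adjacency matrices on the same nodes. To *flip* a pair of nodes is to insert or delete the edge between them. We use three examples.

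- The *local $\alpha$-attack* flips at most $\alpha\deg(v)$ pairs at each node $v$.
- The *global $\alpha$-attack* flips a number of pairs that is at most $\alpha$ times the number of edges.
- The *unrestricted attack* allows every adjacency matrix, as in Sun and Lin (2024).

**Margin Loss.** The robust margin is

$$RM(f_w(G),y)=\min_{A'\in\mathcal A(G)}\Big(f_w(X,A')_y-\max_{j\ne y}f_w(X,A')_j\Big).$$

Let $R_{\mathcal D,\gamma}(f_w)$ be the probability under $\mathcal D$ that $RM\le\gamma$, and let $\hat R_{S,\gamma}(f_w)$ be the frequency of this event in $S$. For a class $\mathcal H$ we study

$$\mathrm{Gap}(S)=\sup_{f_w\in\mathcal H}\big(R_{\mathcal D,0}(f_w)-\hat R_{S,\gamma}(f_w)\big).$$

The standard setting is $\mathcal A(G)=\{A\}$.

### 3.2 Background of Covering Analysis

For a subset $Y$ of a Euclidean space, $\mathcal E(Y,t)$ is the logarithm of the least number of balls of radius $t$ that cover $Y$. For a function class $\mathcal F$, consider partitions in which any two functions in the same part differ by at most $t$ everywhere on a set $Q$. We write $\mathcal E_\infty(\mathcal F,Q,t)$ for the logarithm of the least number of parts.

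**Theorem 3.1** (Anthony and Bartlett, 1999, Theorem 10.1, applied to $RM$). *Suppose that the class of robust margin functions has $\mathcal E_\infty(\cdot,Q,\gamma/3)\le E$ for every set $Q$ of at most $2m$ samples. Then, with probability at least $1-\delta$,*

$$\mathrm{Gap}(S)\le\sqrt{8(E+\log(2/\delta))/m}.$$

A set is *$t$-shattered* by $\mathcal F$ if there are levels $h(x)$ such that, for each of its subsets, some $f\in\mathcal F$ has $f\ge h+t$ on the subset and $f\le h$ on the rest.

**Theorem 3.2** (Rudelson and Vershynin, 2006, Theorem 4.4). *Let $\mathcal F$ be bounded by $1$ on a finite set $Q$, and let $t,\varepsilon\in(0,1)$. If $v$ is the largest size of a $c\varepsilon t$-shattered set, then*

$$\mathcal E_\infty(\mathcal F,Q,t)\le Cv\log\frac{2|Q|}{vt}\,\log^{\varepsilon}\frac{2|Q|}{v}.$$

We use the following consequence, proved in Appendix A.2. Our sets $Q$ are exponentially large, so it matters that $\log|Q|$ appears only to the first power.

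**Lemma 3.3.** *Let $\mathcal F$ be bounded by $1$, and let $V\ge1$. Suppose that $\mathbb E\sup_f\sum_{i\le p}\xi_if(x_i)\le\sqrt{Vp}\log^b(ep)$ for all $p$ and all $x_1,\dots,x_p$. Then for finite $Q$ and $t\in(0,1)$, with $C=C(b)$,*

$$\mathcal E_\infty(\mathcal F,Q,t)\le CVt^{-2}\log(e|Q|)\,\log^C\!\big(eV\log(e|Q|)/t\big).$$

### 3.3 Assumptions

**Assumption 3.4.** Every feature matrix satisfies $\|X\|_F\le B\sqrt n$.

This follows from the condition $\|X\|_2\le B$ of Sun and Lin, and it is all that their perturbation estimate uses. It also follows if every row of $X$ has norm at most $B$, as in Liao et al. (2021) and Liang et al. (2026).

**Assumption 3.5.** The class $\mathcal H$ consists of all $l$-layer GCNs, of any widths, with $\prod_k\|W_k\|_F\le F$. Moreover, $\rho=BF/\gamma\ge1$.

**Assumption 3.6.** Every $A'\in\mathcal A(G)$ has maximum degree at most $d$, where $d\ge1$.

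Every attack satisfies the last assumption with $d=n$.

## 4. Robust Generalization Bounds

For integers $J\ge0$, define

$$\Lambda_J(\rho,d)=\big(\rho^2d^{J(J-1)/2}\big)^{\frac1{J+1}},\qquad \Lambda(\rho,d)=\min\{d^L,\Lambda_1(\rho,d),\dots,\Lambda_L(\rho,d)\}.$$

Note that $\Lambda_1=\rho$, and that $\Lambda=\rho$ when $d\ge\rho$.

### 4.1 Upper Bounds for GCN

**Theorem 4.1** (Robust Generalization Bounds for GCN). *Under Assumptions 3.4 to 3.6, for any edge attack, with probability at least $1-\delta$,*

$$\mathrm{Gap}(S)\le\tilde{\mathcal O}\left(\sqrt{\frac{\rho^2\Lambda(\rho,d)+\log(1/\delta)}{m}}\right).$$

*The hidden factor is $C\log^C(2lmnK\rho)$, with $C$ depending only on $l$. In addition:*

*(a) For any $J\ge1$, one may replace $\Lambda$ by $l^6\Lambda_J$, with $C$ depending only on $J$.*

*(b) One may replace $\Lambda$ by $\log(e\max_G|\mathcal A(G)|)$, which equals $1$ in the standard setting.*

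Part (a) with $J=1$ shows that $\tilde{\mathcal O}(l^6\rho^3)$ samples suffice against every edge attack, with no exponential dependence on depth.

Throughout the proof we fix $2m$ samples and assume, as we may, that $d\le n$. We call $w$ *normalized* if $\|W_k\|_F\le1$ for all $k$. By homogeneity, each member of $\mathcal H$ is $F$ times a normalized network. In the lemmas below, $w$ ranges over normalized networks.

The first step replaces attacked graphs by weighted trees. Let $\mathcal T_0$ be the set of feature rows of the samples, with nonzero rows scaled to unit length. Let $\mathcal T_k$ be the set of probability measures on $\mathcal T_{k-1}$ with at most $d+1$ atoms. Define row vectors by $u_0^w(x)=x$ and

$$a_k^w(T)=\int u_{k-1}^w\,dT\quad(k\le l),\qquad u_k^w(T)=\sigma\big(a_k^w(T)W_k\big)\quad(k\le L).$$

They all have norm at most $1$. For the point mass $\delta_T$ we have $a_k^w(\delta_T)=u_{k-1}^w(T)$.

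**Lemma 4.2.** *For every attacked version $(X,A')$ of a sample, there are trees $T(v)\in\mathcal T_L$ and numbers $c_v\ge0$, independent of $w$, such that*

$$f_w(X,A')=\sum_{v=1}^nc_v\,u_L^w(T(v))W_l,\qquad\sum_vc_v\le B.$$

*Proof.* Put $P=P_{A'}$, $s_0(v)=\|X_v\|_2$ and $s_k=Ps_{k-1}$. Let $T_0(v)$ be the normalized row $X_v$, and set

$$T_k(v)=\sum_{v'}\frac{P_{vv'}s_{k-1}(v')}{s_k(v)}\,\delta_{T_{k-1}(v')},$$

with an arbitrary choice if $s_k(v)=0$. By induction and homogeneity, row $v$ of $H_k$ is $s_k(v)u_k^w(T_k(v))$. Take $T(v)=T_L(v)$ and $c_v=s_L(v)/n$. Then $\sum_vc_v\le\|s_L\|_2/\sqrt n\le\|s_0\|_2/\sqrt n\le B$. ∎

The next lemma controls all networks on a fixed set of trees. Its proof is in Appendix A.2.

**Lemma 4.3.** *Let $k\in[l]$ and $t\in(0,1)$. Let $Q\subset\mathcal T_k$ be finite, and let $\Theta$ be a finite subset of the unit ball of $\mathbb R^r$.*

*(i) For $T_1,\dots,T_p\in\mathcal T_k$ and $c\in\mathbb R^p$, with an absolute constant $C_0$,*

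$$\mathbb E\sup_w\Big\|\sum_i\xi_ic_ia_k^w(T_i)\Big\|_2^2\le C_0k\|c\|_2^2.$$

*(ii) The functions $(T,\theta)\mapsto a_k^w(T)U\theta$, with $\|U\|_F\le1$, satisfy $\mathcal E_\infty(\cdot,Q\times\Theta,t)\lesssim kt^{-2}\log(e|Q||\Theta|)$.*

*(iii) The functions $(T,T')\mapsto\|a_k^w(T)-a_k^w(T')\|_2$ satisfy $\mathcal E_\infty(\cdot,Q\times Q,t)\lesssim kt^{-2}\log(e|Q|)$.*

*The hidden factors are $C\log^C(ek\log(e|Q||\Theta|)/t)$, with $C$ absolute and with $|\Theta|=1$ in (iii).*

The second step controls one network on all trees.

**Lemma 4.4.** *For $J\ge1$, $k\in[L]$, $t\in(0,1]$ and every $w$,*

$$\mathcal E\big(a_k^w(\mathcal T_k),t\big)\lesssim\big(d^{J(J-1)/2}t^{-2}\big)^{1/J}.\tag{2}$$

*The hidden factor is $C\log^C(4mnd/t)$, with $C=C(J)$.*

*Proof.* We prove (2) by induction on $J$, together with

$$\mathcal E\big(u_k^w(\mathcal T_k),t\big)\lesssim\Lambda_J(1/t,d)\qquad(0\le k\le L,\ J\ge0).\tag{3}$$

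For $k=0$, (3) holds for every $J$ because $|\mathcal T_0|\le2mn$. For $k\ge1$, Proposition A.1 and the fact that $\sigma$ is $1$-Lipschitz give, for every integer $r\ge1$,

$$\mathcal E\big(u_k^w(\mathcal T_k),2t\big)\le\mathcal E\big(a_k^w(\mathcal T_k),t\sqrt r\big)+r\log(3/t).\tag{4}$$

The first term on the right vanishes when $t\sqrt r\ge1$. Taking $r=\lceil t^{-2}\rceil$ proves (3) for $J=0$.

Suppose that (3) holds for $J-1$, and apply Proposition A.2 to $Y=u_{k-1}^w(\mathcal T_{k-1})$. Up to logarithms, each summand there is at most

$$4^i\Lambda_{J-1}(2^{-i}/t,d)=\big(4^{i(J-1)}d^{(J-1)(J-2)/2}t^{-2}\big)^{1/J}\le2\big(d^{J(J-1)/2}t^{-2}\big)^{1/J},$$

since $4^i\le2d$. Rescaling $t$ by a factor $\mathcal O(\log 2d)$ gives (2).

Finally, take $r=\lceil\Lambda_J(1/t,d)\rceil$ in (4). Since $(d^{J(J-1)/2}t^{-2}/r)^{1/J}\le r$, this gives (3) for $J$. ∎

The cover in Lemma 4.4 changes with $w$, so it cannot yet serve as the set $Q$ in Lemma 4.3. The third step makes it common to large groups of networks.

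**Lemma 4.5.** *Let $J\ge1$ and $\eta\in(0,1/4)$. Suppose that $\Lambda_J(1/\eta,d)\le1/\eta$, and put $r=\lceil\Lambda_J(1/\eta,d)\rceil$. For $0\le k\le L$, the normalized networks can be partitioned into groups, with*

$$\log(\text{number of groups})\lesssim kl^2\eta^{-2}r,$$

*so that each group has a set $Q_k\subset\mathcal T_k$ with $\log|Q_k|\lesssim r$ and a map $\pi_k:\mathcal T_k\to Q_k$ satisfying*

$$\|u_k^w(T)-u_k^w(\pi_kT)\|_2\le11k\eta\tag{5}$$

*for all $T\in\mathcal T_k$ and all $w$ in the group. The hidden factors are $C\log^C(lmn/\eta)$, with $C=C(J)$.*

*Proof.* For $k=0$, take one group and $Q_0=\mathcal T_0$. Now fix a group from step $k-1$, and let $\mathcal S\subset\mathcal T_k$ be the measures supported on $Q_{k-1}$. The image $\bar T\in\mathcal S$ of a measure $T$ under $\pi_{k-1}$ satisfies

$$\|a_k^w(T)-a_k^w(\bar T)\|_2\le11(k-1)\eta.\tag{6}$$

Put $\zeta=\eta\sqrt r<1$. By Proposition A.1, write $W_k=U_wV_w+E_w$, where $U_w$ has $r$ columns, $\|U_w\|_F\le1$, $\|V_w\|_2\le1$ and $\|E_w\|_2\le r^{-1/2}$.

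**The Leading Directions.** Apply Lemma 4.3(ii) at scale $\eta/2$ to the point masses on $Q_{k-1}$, with $\Theta$ a $1/2$-net of the unit sphere of size at most $5^r$. This splits the group at a cost $\lesssim l\eta^{-2}r$ in the logarithm of the number of parts. Any $w,w'$ in the same part satisfy

$$\|a_k^w(T)U_w-a_k^{w'}(T)U_{w'}\|_2\le\eta\tag{7}$$

for point masses $T$. By linearity, (7) holds on all of $\mathcal S$.

**A Coarse Finite Set.** Let $s=\lceil4C_0l/\zeta^2\rceil$. We construct $\mathcal S'\subset\mathcal S$ so that each $T\in\mathcal S$ has some $T'\in\mathcal S'$ with

$$\sup_w\|a_k^w(T)-a_k^w(T')\|_2\le\zeta.$$

If $s\le d+1$, let $\mathcal S'$ be the empirical measures of $s$ points of $Q_{k-1}$. When the points are drawn from $T$, symmetrization and Lemma 4.3(i) bound the expected supremum by $2\sqrt{C_0l/s}\le\zeta$.

If $s>d+1$, let $\mathcal S'$ be the measures in $\mathcal S$ whose weights are multiples of $1/\lceil(d+1)/\zeta\rceil$. Rounding the weights of $T$ gives $T'$.

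The definition of $r$ gives $r^J\ge\zeta^{-2}d^{J-1}$, and hence $r\ge\min\{\zeta^{-2},d\}$. In both cases, therefore,

$$\log|\mathcal S'|\lesssim r\min\{s,d+1\}\lesssim lr^2.$$

**The Remaining Directions.** Apply Lemma 4.3(iii) to $\mathcal S'$ at scale $\zeta$. This splits each part again, at a cost $\lesssim l\zeta^{-2}\cdot lr^2=l^2\eta^{-2}r$. For $w,w'$ in the same new part and $T_1,T_2\in\mathcal S$, passing through $\mathcal S'$ gives

$$\|a_k^w(T_1)-a_k^w(T_2)\|_2\le\|a_k^{w'}(T_1)-a_k^{w'}(T_2)\|_2+5\zeta.\tag{8}$$

**The Common Net.** Choose one network $w'$ in each new part. Partition $\mathcal S$ into cells on which $a_k^{w'}$ has diameter at most $2\zeta$ and $a_k^{w'}U_{w'}$ has diameter at most $2\eta$. By (2) and the volume bound in $\mathbb R^r$, the logarithm of the number of cells is $\lesssim r$. This estimate does not involve $|Q_{k-1}|$, so its hidden factor does not grow with $k$.

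By (7) and (8), for every $w$ in the part, $a_k^wW_k$ has diameter at most $4\eta+7\zeta/\sqrt r=11\eta$ on each cell. Let $Q_k$ contain one point of each cell, and let $\pi_kT$ be the point chosen in the cell of $\bar T$. Together with (6), this proves (5). ∎

*Proof of Theorem 4.1.* Set $\eta=1/(132l\rho)$. Suppose that a group of networks satisfies (5) for $k=L$ with some set $Q_L$. Apply Lemma 4.3(ii) at scale $\eta$ to the point masses on $Q_L$, with $U=W_l$ and $\Theta$ the standard basis of $\mathbb R^K$. This splits the group at a cost

$$\lesssim l\eta^{-2}\log(eK|Q_L|).\tag{9}$$

Within a part, the vectors $u_L^w(T)W_l$ agree coordinatewise to within $22L\eta+\eta\le22l\eta$, for every $T\in\mathcal T_L$. Restore the factor $F$. By Lemma 4.2, the margins on every attacked sample agree to within $44l\eta BF=\gamma/3$, and so do their minima over $\mathcal A(G)$. By Theorem 3.1, it remains to count the parts.

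For (a), use Lemma 4.5. If $\Lambda_J(1/\eta,d)>1/\eta$, use it with $J=1$ instead, which only improves the bound. The total cost is $\lesssim l^3\eta^{-2}\Lambda_J(1/\eta,d)\lesssim l^6\rho^2\Lambda_J(\rho,d)$.

For the term $d^L$, use a single group. Starting from $Q_0=\mathcal T_0$, let $Q_k$ be the measures in $\mathcal T_k$ supported on $Q_{k-1}$ whose weights are multiples of $1/\lceil(d+1)/\eta\rceil$. Rounding gives (5), and $\log|Q_L|\lesssim(d+1)^L$. Together with (9) and (a), this proves the main bound.

For (b), at most $2mn\max_G|\mathcal A(G)|$ trees occur in Lemma 4.2. Apply (9) directly to these trees. ∎

### 4.2 Lower Bounds for GCN

We now show that Theorem 4.1 is sharp in every regime.

**Theorem 4.6** (Lower Bounds for GCN). *Fix $l\ge2$ and $\alpha\in(0,1/2]$, and let $K=2$. There is $C=C(l,\alpha)$ such that the following holds for $\rho\ge C$. Consider any of three cases:*

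*(a) the local $\alpha$-attack, with $d\ge C$ and $N=\rho^2\Lambda(\rho,d)$;*

*(b) the global $\alpha$-attack, with $\alpha\le1/(4l)$ and $N=\rho^3$;*

*(c) the unrestricted attack, with $l=2$ and $N=\rho^3$.*

*Then there is a set $\mathcal G$ of at least $N/\log^C\rho$ regular graphs, all labeled $1$, with $n\le C\rho^2$ nodes and feature rows of norm at most $B$. In case (a), all their attacked versions have maximum degree at most $d$. For every $\mathcal U\subset\mathcal G$, some $f_w\in\mathcal H$ of width at most $\rho^2\log^C\rho$ has*

- *margin greater than $\gamma$ on every unattacked graph of $\mathcal G$,*
- *robust margin greater than $\gamma$ on $\mathcal G\setminus\mathcal U$, and*
- *negative robust margin on $\mathcal U$.*

*Consequently, if $\mathcal D$ is uniform on $\mathcal G$, then for every $m$,*

$$\mathbb E\,\mathrm{Gap}(S)\ge c\min\Big\{1,\sqrt{N/(m\log^C\rho)}\Big\}.$$

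The proof is in Appendix A.3. Taking $\mathcal U=\emptyset$ shows that $\mathcal D$ is robustly realizable. Now let $m\le|\mathcal G|/2$, and take $\mathcal U$ to be the unseen graphs. The resulting network has zero standard risk and zero empirical robust margin loss, but its robust risk is at least $1/2$.

### 4.3 Comparison

For fixed depth, Theorem 4.1(b) gives the standard rate $\tilde{\mathcal O}(\rho/\sqrt m)$, the same as for linear classifiers. Theorems 4.1 and 4.6(a) show that edge attacks multiply this rate by $\tilde\Theta(\sqrt\Lambda)$ in the worst case. For $\rho\ge d^{(l-1)(l+2)/4}$, this is the factor $d^{(l-1)/2}$ of Liao et al. (2021).

Since $\Phi(f_w)\le lF^2$, the bound (1) with $\epsilon=0$ gives $\tilde{\mathcal O}(\rho^2h)$ samples for the networks in $\mathcal H$ of width $h$. Theorem 4.1 replaces $h$ by $\Lambda\le\rho$. The bound (1) can still be better for an individual network, because $\Phi$ may be much smaller than $F^2$, and it also covers feature attacks. Our lower bounds use bounded feature rows. They make no claim under the stricter condition $\|X\|_2\le B$.

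Liang et al. (2026) consider bounded rows and unrestricted rewiring. Using a first-order expansion in the weights, they report bounds in which the width factor is reduced to the number of classes $K$. Theorem 4.6(c) shows that (1) with $K$ in place of $h$ fails in this setting for two-layer ReLU GCNs: it would give $\tilde{\mathcal O}(\rho^2)$ samples where $\tilde\Omega(\rho^3)$ are needed. The inequalities in Theorem 4.6 are strict, so this remains true for sufficiently small $\epsilon>0$.

## 5. Discussion

We have determined the worst-case robust generalization error of Frobenius-norm-bounded GCNs under edge attacks, jointly in the norm, margin, degree and sample size, at every fixed depth.

The results have several limits. The logarithmic gap between the bounds grows with the depth. For the unrestricted attack, the upper bound holds at every depth, but we prove its sharpness only for $l=2$. The lower bounds concern guarantees that hold for all networks in the class, as (1) does, so a particular training algorithm may do better.

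Two questions remain. (i) Does the same formula hold for message passing networks with non-homogeneous activations? (ii) Does gradient-based adversarial training pay the factor $\Lambda$?

## Appendix A. Proofs

### A.1 Basic Results

**Proposition A.1.** *Let $\|W\|_F\le1$ and let $r\ge1$ be an integer. Then $W=UV+E$, where $U$ has $r$ columns, $\|U\|_F\le1$, $\|V\|_2\le1$ and $\|E\|_2\le r^{-1/2}$. For $Y$ in the unit ball and $t\in(0,1]$,*

$$\mathcal E(YW,2t)\le\mathcal E(Y,t\sqrt r)+r\log(3/t).$$

*Proof.* Truncate the singular value decomposition after $r$ terms, padding with zeros if necessary. The remaining singular values are at most $r^{-1/2}$. The set $YUV$ lies in a unit ball of dimension at most $r$. Cover $YUV$ and $YE$ separately at radius $t$. ∎

The next result is a multiscale form of Maurey's argument (Pisier, 1981; see also Ball and Pajor, 1990). That argument shows, by sampling, that a convex combination of vectors of norm at most $b$ is within $b/\sqrt s$ of an average of $s$ of them.

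**Proposition A.2.** *Let $Y$ lie in the unit ball, and let $Y'$ be the set of convex combinations of at most $d+1$ points of $Y$. For $t\in(0,1]$, let $i_0$ be the largest integer with $4^{i_0}\le\min\{d+1,t^{-2}\}$. Then*

$$\mathcal E\big(Y',(3i_0+5)t\big)\le4\sum_{i=0}^{i_0}4^i\big(\mathcal E(Y,2^it)+\log(4d/t)\big).$$

*Proof.* Let $\pi_ix$ be a nearest center in an optimal cover of $Y$ at radius $2^it$. Write

$$x=(x-\pi_0x)+\sum_{i<i_0}(\pi_ix-\pi_{i+1}x)+\pi_{i_0}x,$$

and take the convex combination term by term. The first term contributes at most $t$ in norm.

The $i$-th difference has norm at most $3\cdot2^it$ and takes at most $\exp(2\mathcal E(Y,2^it))$ values. Its combination is within $3t$ of an average of $4^i$ such values.

The last term has norm at most $2$. If $4^{i_0+1}>t^{-2}$, its combination is within $4t$ of an average of $4^{i_0}$ centers. Otherwise $d+1<4^{i_0+1}$. We then keep all its centers and round the weights down to multiples of $t/(d+1)$, with error at most $2t$.

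Counting the choices proves the claim. ∎

For a binary vector $x$, let $|x|$ be its Hamming weight.

**Proposition A.3.** *For integers $\nu\ge1$ and $1\le p\le2^\nu$, there is a matrix $\mathsf M$ over $\mathbb F_2$ with $p$ columns and at most $p/(2\nu)$ rows, each of weight at most $192\nu$, such that $|\mathsf Mx|\ge|x|$ whenever $|x|\le2^{-23}\nu^{-2}p$.*

*Proof.* If $p<2^{23}\nu^2$, take no rows. Otherwise take $p'=\lfloor p/(2\nu)\rfloor\ge p/(4\nu)$ rows, and let each column be the sum of eight independent uniform standard basis vectors.

For a set of $s$ columns, the probability that at least $2s$ of its $8s$ draws repeat an earlier one is at most $2^{8s}(8s/p')^{2s}$. The union bound over all sets with $1\le s\le2^{-23}\nu^{-2}p$ gives

$$\sum_s\big(e2^{18}\nu^2s/p\big)^s\le\sum_{s\ge1}(e/32)^s<1/10.$$

With fewer than $2s$ repeats, more than $4s$ rows are hit exactly once, which gives the required inequality.

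The number of draws in a row is binomial with mean at most $32\nu$. By Chernoff's bound, it exceeds $192\nu$ with probability at most $2^{-192\nu}$. A union bound over the rows completes the proof. ∎

### A.2 Results of Covering Analysis

*Proof of Lemma 3.3.* If $v$ points are $t'$-shattered, their Rademacher sum has expected supremum at least $vt'/2$. Thus $v\le4Vt'^{-2}\log^{2b}(ev)$, which gives $v\le CVt'^{-2}\log^{2b}(eV/t')$. Apply Theorem 3.2 with $\varepsilon=1/\log\log(16|Q|)$, for which the factor $\log^\varepsilon(2|Q|/v)$ is at most $e$. ∎

*Proof of Lemma 4.3.* **(i)** We may assume $c_i\ge0$ and $\|c\|_2=1$. Let $Z_k=\sup_w\|\sum_i\xi_ic_ia_k^w(T_i)\|_2$. For $\lambda>0$, let $M_k$ be the supremum of $\mathbb Ee^{\lambda Z_k}$ over the trees $T_i$. By Jensen's inequality, it suffices to consider point masses $T_i=\delta_{T_i'}$.

For $k=1$ we have $\mathbb EZ_1\le1$, and the bounded differences inequality gives $M_1\le e^{\lambda+\lambda^2/2}$. For $k\ge2$, homogeneity and $\|W_{k-1}\|_F\le1$ give

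$$Z_k\le\sup_{w,\ \|v\|_2\le1}\Big|\sum_i\xi_i\,\sigma\big(c_ia_{k-1}^w(T_i')v\big)\Big|.$$

We use $e^{|x|}\le e^x+e^{-x}$ and the contraction inequality (Ledoux and Talagrand, 1991, (4.20)). The latter states that removing $\sigma$ cannot decrease the expectation of a convex increasing function of the one-sided supremum. Hence $M_k\le2M_{k-1}$. It follows that $\mathbb P(Z_k>1+x)\le2^{k-1}e^{-x^2/2}$, and so $\mathbb EZ_k^2\le C_0k$.

**(ii)** Take $p$ points $(T_i,\theta_i)$. Applying the Cauchy–Schwarz inequality over the columns of $U$, and then (i), gives

$$\mathbb E\sup_{w,U}\sum_i\xi_ia_k^w(T_i)U\theta_i\le\Big(\sum_{j=1}^r\mathbb E\sup_w\Big\|\sum_i\xi_i\theta_{ij}a_k^w(T_i)\Big\|_2^2\Big)^{1/2}\le\sqrt{C_0kp}.$$

Now apply Lemma 3.3.

**(iii)** For $k=1$ there is only one function, so let $k\ge2$. Coordinate $j$ of $a_k^w$ is the norm of column $j$ of $W_{k-1}$ times a function $\phi_j$ with values in $[0,1]$. This $\phi_j$ equals $a_k^{w'}$ for a normalized network $w'$ whose layer $k-1$ has one unit.

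Let $\Psi$ be the class of functions $\psi(T,T')=|\phi(T)-\phi(T')|$ obtained from such networks. It contains the zero function. Each function $g$ in (iii) therefore has the form

$$g(x)=\big(\mathbb E_{\psi\sim\mu}\psi(x)^2\big)^{1/2}\le1$$

for a probability measure $\mu$ on $\Psi$.

Fix $p$ pairs $x_1,\dots,x_p$. On these pairs, $\Psi$ has sup-norm entropy at most $Vt^{-2}$ for all $t>0$, where $V=Ck\log^C(ekp)$. For $1/p\le t<1$ this follows from (ii). For $t<1/p$ it follows from the bound $p\log(1+1/t)$, and for $t\ge1$ the entropy is zero.

We use the Poisson representation of max-stable variables (de Haan, 1984). Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $\psi_j\sim\mu$ be independent. The number of $j$ with $\psi_j(x)/\sqrt{\Gamma_j}>s$ is Poisson with mean $g(x)^2/s^2$. Hence

$$\mathbb E\sup_j\frac{\psi_j(x)}{\sqrt{\Gamma_j}}=\int_0^\infty\big(1-e^{-g(x)^2/s^2}\big)\,ds=\sqrt\pi\,g(x).$$

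Restricting to $j\le p$ changes the left side by at most $\mathbb E\Gamma_{p+1}^{-1/2}\le p^{-1/2}$. The law of $(\Gamma_j)$ does not depend on $\mu$, so

$$\sqrt\pi\;\mathbb E\sup_g\sum_i\xi_ig(x_i)\le\sqrt p+\mathbb E_{\Gamma,\xi}\sup_{\psi_1,\dots,\psi_p\in\Psi}\sum_i\xi_i\max_{j\le p}\frac{\psi_j(x_i)}{\sqrt{\Gamma_j}}.$$

Condition on $\Gamma$, and put $\Sigma^2=\sum_{j\le p}1/\Gamma_j$. Covering each $\psi_j$ at scale $t\sqrt{\Gamma_j}$ shows that the class of maxima has entropy at most $V\Sigma^2t^{-2}$. This class is bounded by $\Sigma$. Dudley's integral, truncated at $\Sigma/\sqrt p$, bounds its expected Rademacher supremum by $C\Sigma\sqrt{Vp}\log(ep)$.

Finally, $\mathbb E\Gamma_1^{-1/2}=\sqrt\pi$ and $\mathbb E\Gamma_j^{-1}=1/(j-1)$ for $j\ge2$, so $\mathbb E\Sigma\le C\log(ep)$. Lemma 3.3 completes the proof. ∎

### A.3 Results of Lower Bounds

The notation in this part is independent of Section 4.1. The *sign* of a bit $b$ is $(-1)^b$, and $\chi_t(x)=(-1)^{\langle t,x\rangle}$.

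#### A.3.1 The Verifier

Let $D=2^\nu\ge2$ and $\Delta=2^{-25}\nu^{-2}$. We regard words $c\in\mathbb F_2^D$ as functions on $\mathbb F_2^\nu$.

**Lemma A.4.** *There are a code $\mathcal C\subset\mathbb F_2^D$, a set $\mathcal J$ of $D/2$ positions on which the codewords take all patterns, and a function $V(c,j,z)\ge0$ of a word $c$, a position $j$ and a witness $z\in\{\pm1\}^D$, with the following properties.*

*(i) $V$ is even in $z$. As a polynomial in $z$ and the signs of the bits of $c$ and $j$, it has $\mathcal O(D)$ monomials and degree $\mathcal O(\nu)$. Its coefficients have absolute sum $\mathcal O(\nu)$.*

*(ii) If $c\in\mathcal C$ and $c(j)=1$, then $V(c,j,z)=0$ for some $z$.*

*(iii) If $c\in\mathcal C$ and $c(j)=0$, then $V(c,j,z)\ge\Delta$ for all $z$.*

*(iv) $V(c,j,\mathbf 1)\ge1$ for all $c$ and $j$.*

*Proof.* For $0\le k<\nu$, let $\mathsf M_k$ be the matrix of Proposition A.3 with $2^k$ columns. Define $\mathcal C$ by

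$$\mathsf M_k\,c(\cdot,x)=0\qquad\text{for all }k<\nu\text{ and }x\in\mathbb F_2^{\nu-k}.$$

These are at most $D/2$ linear equations. So $\dim\mathcal C\ge D/2$, and $\mathcal J$ exists.

Single out one coordinate $z_*$ of $z$. The other $D-1$ coordinates, multiplied by $z_*$, are read as the signs of blocks $b_k:\mathbb F_2^k\to\mathbb F_2$ for $0\le k<\nu$. Put $b_\nu=c$, and define

$$V=\mathbb 1\{b_0=0\}+\sum_{k=0}^{\nu-1}2^{-k}\Big(\big|b_k+b_{k+1}(\cdot,j_{k+1})\big|+\big|\mathsf M_kb_k\big|\Big).$$

Each indicator counted here is a function of at most five signs, or is determined by one parity of $\mathcal O(\nu)$ signs. This gives (i). If $z=\mathbf 1$ then $b_0=0$, which gives (iv).

Let $c_k=c(\cdot,j_{k+1},\dots,j_\nu)$. The choice $b_k=c_k$ proves (ii).

For (iii), suppose that $V<\Delta$, and put $e_k=2^{-k}|b_k+c_k|$. We show by downward induction that $e_k<\Delta$, starting from $e_\nu=0$. The first term in the sum gives $e_k\le2e_{k+1}+\Delta\le3\Delta$. Proposition A.3 and $\mathsf M_kc_k=0$ then give $e_k\le2^{-k}|\mathsf M_kb_k|<\Delta$. In particular, $b_0=c(j)=0$, so $V\ge1$, a contradiction. ∎

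The network will see real-valued witnesses, so we extend $V$. Let $\psi_b$ be the piecewise linear function with $\psi_b(b-2i)=(-1)^i$ for $0\le i\le b$ that is constant outside $[-b,b]$. It is $1$-Lipschitz, and it maps a sum of $b$ signs to their product. It is a constant plus $b+1$ shifted ReLUs, with coefficients at most $2$ in absolute value.

In $V$, replace each monomial $\lambda x_1\cdots x_b$ by

$$\lambda\,\psi_b(x_1+\dots+x_b)+|\lambda|\sum_{x_i\text{ a coordinate of }z}\big||x_i|-1\big|,$$

and call the result $\tilde V$. The penalty $||x|-1|$ is a constant plus four ReLUs. The Lipschitz property gives

$$\tilde V(c,j,z)\ge V(c,j,\operatorname{sign}z)\qquad\text{for all }z\in\mathbb R^D,\tag{10}$$

with equality on $\{\pm1\}^D$. Here $\operatorname{sign}0=1$.

#### A.3.2 Proof of Theorem 4.6 in Cases (a) and (b)

By homogeneity we may take $B=\gamma=1$ and $F=\rho$. Here $\lesssim$ hides $C\log^C\rho$, with $C=C(l,\alpha)$. In case (a), replace $d$ by $\min\{d,\lceil\rho\rceil\}$, which leaves $\Lambda$ unchanged. In case (b), take $d=\lceil\rho\rceil$, so that $\Lambda=\rho$.

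**The Parameters.** Let $\beta=\lceil2L/\alpha\rceil$ and $\rho_0=\rho/\log^{C_1}\rho$, where $C_1$ is chosen later. Let $q,I,D$ be the largest powers of two with

$$2^{L+1}(\beta+L)q\le d,\qquad I\le\rho_0^2,\qquad D\le\Lambda(\rho_0,q).$$

They are all at least $2$ when $d$ and $\rho$ are large.

For $0\le k\le L$, put $D_k=\max\{1,D/q^{L-k}\}$. Then $D_0=1$, $D_L=D$, and $N_k=D_k/D_{k-1}$ is a power of two that is at most $q$. If exactly $J$ of the $D_k$ exceed $1$, then $D\le\Lambda_J(\rho_0,q)$ gives

$$D\prod_{k=1}^LD_k=D^{J+1}q^{-J(J-1)/2}\le\rho_0^2.\tag{11}$$

**The Graphs.** Let $\mathcal Z$ be a vector space over $\mathbb F_2$ of size $\mathcal O(q)$ that contains disjoint sets $Z_0,\dots,Z_L$ with

$$0\in Z_0,\qquad|Z_0|=\beta q,\qquad|Z_k|=2q/N_k\quad(k\in[L]).$$

Consider the group of triples $g=(a,\tau,\kappa)$. The address is $a=(a_1,\dots,a_L)$ with $a_k\in\mathbb F_2^{\log_2N_k}$, while $\tau\in\mathbb F_2^L$ and $\kappa\in\mathcal Z$. There are $D$ addresses, and we use them to index witnesses. Define the disjoint sets

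$$S_0=\{a=0,\ \kappa\in Z_0\},\qquad S_k=\{a_{k'}=0\text{ for }k'\ne k,\ \tau_k=0,\ \kappa\in Z_k\}.$$

Their sizes are $|S_0|=2^L\beta q$ and $|S_k|=2^Lq$.

The nodes are the pairs $(g,s)$ with $s\in\{\pm1\}$, so $n=\mathcal O(Dq)=\mathcal O(\rho^2)$. For a witness $z$, let $A_z$ join distinct nodes $(g,s)$ and $(g',s')$ when

$$g+g'\in S_0\cup\dots\cup S_L\qquad\text{and}\qquad s\,z(a)=s'z(a').$$

This graph consists of two copies of a Cayley graph, one for each value of $s\,z(a)$. It is regular of degree $d_0=2^L(\beta+L)q-1\le d/2$.

The unattacked adjacency matrix is $A_{\mathbf 1}$. The edges generated by $S_0$ do not depend on $z$. Passing to $A_z$ therefore flips at most $2L2^Lq\le\alpha d_0$ pairs at each node, so both attacks can produce every $A_z$. The local attack keeps all degrees at most $3d_0/2\le d$.

Let $\theta=1/(\beta+L)$. On each copy, and on functions that do not depend on $\kappa$,

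$$P_{A_z}=\theta(\beta\Pi_0+\Pi_1+\dots+\Pi_L).\tag{12}$$

Here $\Pi_0$ averages over $\tau$, and $\Pi_k$ averages over $a_k$ and over all $\tau_{k'}$ with $k'\ne k$.

The set $\mathcal G$ has one graph $G_{i,j}$ for each $i\in\mathbb F_2^{\log_2I}$ and $j\in\mathcal J$. Its features are given below. Since $\Lambda(\rho_0,q)\ge(\rho_0/\rho)(q/d)^L\Lambda(\rho,d)$, we have

$$|\mathcal G|=ID/2\ge\rho^2\Lambda(\rho,d)/\log^C\rho.$$

Given $\mathcal U$, choose codewords $c^i\in\mathcal C$ such that, for $j\in\mathcal J$, we have $c^i(j)=1$ exactly when $G_{i,j}\in\mathcal U$.

**Storing and Reading Signals.** We first describe the network on the graphs $A_z$, writing $P=P_{A_z}$. A *signal* is a function on the nodes that may depend on $i,j,z$. It is *read from a matrix $Y$ at cost $\omega$* if it equals $Yv$, where $\|v\|_2\le\omega$ and $v$ does not depend on $i,j,z$.

Suppose that the constant $1$ and some sign-valued signals are read from $PH_{k-1}$ at cost $\omega$. Let $\mu_1,\dots,\mu_p$ be products of at most $b$ of them. Compute each product by the appropriate function $\psi$, using its own set of at most $b+2$ units. The constant signal supplies the shifts, and each weight vector has norm at most $2b\omega$.

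Scale this block of columns of $W_k$ to Frobenius norm $1/2$. Then

$$\textstyle\sum_t\lambda_t\mu_t\ \text{ is read from }H_k\text{ at cost at most }\ Cb^2\omega\sqrt p\,\|\lambda\|_2.\tag{13}$$

We say that $H_k$ *stores* this block. To store a block in $H_0=X$, we use the feature columns $\mu_t/(2\sqrt p)$. Then (13) holds with $\omega=1$.

Each of $H_0,\dots,H_{L-1}$ will store at most three blocks. Hence the feature rows have norm at most $1$, and $\|W_k\|_F\le1$ for $k<L$. In every block, $b=\mathcal O(\log\rho)$.

**The Control Block.** Each of $H_0,\dots,H_{L-1}$ stores the constant $1$ and the signs of the bits of $i,j,a,\tau$. There are $\mathcal O(\log\rho)$ of these control signals. By (12), each is an eigenvector of $P$ with eigenvalue $1$, $1-\theta$ or $\theta$. By induction and (13), they are read from every $PH_k$, $k<L$, at cost $\lesssim1$.

**The Message Block.** At a node $(g,s)$, put $\tilde z(\cdot)=s\,z(a)z(\cdot)$ and $\hat\tau_k=(-1)^{\tau_k}$. Thus $\tilde z$ equals $z$ on one copy and $-z$ on the other. For $k\in[L]$, the matrix $H_{k-1}$ stores the $D_k$ signals

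$$\mu_k(x,t)=\hat\tau_k\,\chi_t(a_k)\,\tilde z(x,a_k,\dots,a_L).$$

Here $x$ ranges over the values of the first $k-1$ address blocks, and $t$ over the values of the $k$-th. Note that $\mu_1(t)=\hat\tau_1\chi_t(a_1)s$ does not depend on $z$, so it is a valid feature.

Because of the factor $\hat\tau_k$, every operator in (12) except $\Pi_k$ annihilates $\mu_k$. Fourier inversion gives

$$\mu_k'(x,x'):=\hat\tau_k\,\tilde z(x,x',a_{k+1},\dots,a_L)=\theta^{-1}\sum_t\chi_t(x')\,P\mu_k(x,t).$$

For $k<L$, each signal $\mu_{k+1}((x,x'),t)=\hat\tau_k\hat\tau_{k+1}\chi_t(a_{k+1})\mu_k'(x,x')$ is the product of one such signal with control signals. So the next block can be stored.

Let $\omega_k\ge1$ bound the cost of reading each $\mu_k'$ from $PH_{k-1}$, and put $\omega_0=1$. By (13), we may take $\omega_k\lesssim\omega_{k-1}\sqrt{D_kN_k}$. By (11),

$$\omega_L\lesssim\Big(D\prod_kD_k\Big)^{1/2}\le\rho_0.$$

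Thus every node reads each coordinate of the entire witness $\hat\tau_L\tilde z=\pm z$ from $PH_{L-1}$ at cost $\lesssim\rho_0$.

**The Index Block.** The matrix $H_{L-1}$ also stores the $I$ characters $\chi_t(i)$, which are products of control signals. For each position $x$, the Fourier coefficients of $i\mapsto(-1)^{c^i(x)}$ have Euclidean norm $1$. These signals are constant over the nodes, so $P$ preserves them. By (13), the sign of each bit of $c^i$ is read from $PH_{L-1}$ at cost $\lesssim\sqrt I\le\rho_0$.

**The Readout.** Use the last hidden layer and the first column of $W_l$ to compute, at each node,

$$\frac{2^{l+2}}{\Delta}\Big(\tilde V(c^i,j,\hat\tau_L\tilde z)-\frac\Delta2\Big).$$

Set the second column of $W_l$ to zero. By Lemma A.4(i), the sum over the units of the weight norm times the absolute output coefficient is $\lesssim\rho_0$. Rescale each unit so that these two factors are equal. Then $\|W_L\|_F\|W_l\|_F\lesssim\rho_0$.

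The hidden factor does not depend on $C_1$. Choosing $C_1$ large therefore gives $f_w\in\mathcal H$. All widths are $\lesssim I+D\lesssim\rho^2$.

By Lemma A.4(iv), every unattacked graph has margin greater than $1$. If $G_{i,j}\in\mathcal U$, then by Lemma A.4(i) and (ii), some $A_z$ gives a negative margin.

**Arbitrary Attacked Graphs.** Let $G_{i,j}\notin\mathcal U$, and let $A'$ be any adjacency matrix. Consider the units that store the constant $1$, the signs of $i$ and $j$, and the characters $\chi_t(i)$. They read only units of the same kinds, and their input features are constant over the nodes. By homogeneity, their values in row $v$ of $H_k$ are $(P_{A'}^k\mathbf 1)_v$ times their values on a regular graph.

Put $\pi_v=(P_{A'}^L\mathbf 1)_v>0$. At node $v$, the last hidden layer thus receives $\pi_v$ times the correct constant and the correct signs of $c^i$ and $j$. In place of the witness it receives some real vector, which we write as $\pi_vz_v$. By homogeneity, (10) and Lemma A.4(iii), the margin is

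$$\frac{2^{l+2}}{\Delta}\cdot\frac1n\sum_v\pi_v\Big(\tilde V(c^i,j,z_v)-\frac\Delta2\Big)\ge2^{l+1}\cdot\frac1n\mathbf 1^\top P_{A'}^L\mathbf 1.$$

It remains to show that $\frac1n\mathbf 1^\top P_{A'}^L\mathbf 1\ge2^{-l}$ for every allowed $A'$.

Under the local attack, all degrees lie in $[d_0/2,3d_0/2]$. Hence $P_{A'}\mathbf 1\ge3^{-1/2}\mathbf 1$ entrywise, which suffices.

Under the global attack, at most $\alpha nd_0/2$ pairs are flipped, so at most $\alpha n$ nodes gain more than $d_0$ edges. Choose uniformly one of the $n(d_0+1)^L$ walks of length $L$ in the unattacked graph with self-loops. With probability at least $1-(2L+1)\alpha\ge1/2$, it avoids these nodes and all deleted edges. Each such walk contributes at least $(2(d_0+1))^{-L}$ to $\mathbf 1^\top P_{A'}^L\mathbf 1$. This gives the claim.

In both cases the robust margin on $\mathcal G\setminus\mathcal U$ is at least $2$. ∎

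#### A.3.3 Proof of Theorem 4.6 in Case (c)

Let $D\le\rho_0$ and $I\le\rho_0^2$ be the largest such powers of two. The nodes are now the pairs $(a,s)\in\mathbb F_2^\nu\times\{\pm1\}$, so $n=2D$. Let $A_z$ consist of the two cliques on which $s\,z(a)$ is constant. Again $A_{\mathbf 1}$ is the unattacked graph.

The features have four blocks, each of norm $1/2$:

- the constant $1$ and the signs of $j$;
- the characters $\chi_t(i)$;
- the messages $s\chi_t(a)$;
- the standard basis vector of the node itself.

As before, Fourier inversion reads each coordinate of $\pm z$ from $P_{A_z}X$ at cost $2D$. The signs of $c^i$ are read at cost $2\sqrt I$.

An unrestricted adversary can make $\pi_v=(P_{A'}\mathbf 1)_v$ small, and the fourth block compensates for this. Let $\varepsilon$ be uniform on a $4$-wise independent family of $\mathcal O(n^2)$ vectors in $\{\pm1\}^n$ (Alon et al., 1986). For any graph, with $P=P_{A'}$, define

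$$\Omega_v=\sqrt n\;\mathbb E_\varepsilon\Big|\sum_{v'}P_{vv'}\varepsilon_{v'}\Big|.$$

The hidden layer computes $\Omega_v$ from the fourth block with $\mathcal O(n^2)$ units. For these units, the sum of weight norm times absolute output coefficient is $\mathcal O(n)$.

Row $v$ of $P$ has squared norm at least $1/n$, because it has $\tilde D_{vv}$ nonzero entries, each at least $(n\tilde D_{vv})^{-1/2}$. Hölder's inequality gives

$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}.\tag{14}$$

Our sign sums satisfy $\mathbb EY^4\le3(\mathbb EY^2)^2$, so $\Omega_v\ge1/\sqrt3$ on every graph. On $A_z$ each row of $P$ has squared norm $1/D$, so $\Omega_v\le\sqrt2$.

Let node $v$ output

$$3\Omega_v+\frac{10}{\Delta}\,\pi_v\big(\tilde V(c^i,j,z_v)-\Delta\big),$$

with $z_v$ as before. After rescaling the units, the product of the Frobenius norms is $\lesssim\rho_0$, so $f_w\in\mathcal H$ for large $C_1$.

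The margin is at least $\sqrt3$ on every unattacked graph, and on every attacked graph when $c^i(j)=0$. When $c^i(j)=1$, some $A_z$ gives a margin of at most $3\sqrt2-10<0$. Finally, $|\mathcal G|=ID/2\ge\rho_0^3/8$. ∎

#### A.3.4 Proof of the Lower Bound on the Gap

Let $p=1/|\mathcal G|\le1/2$, and let $\hat p_G$ be the frequency of $G$ in $S$. Choosing $\mathcal U=\{G:\hat p_G<p\}$ gives

$$\mathrm{Gap}(S)\ge\sum_{G\in\mathcal U}(p-\hat p_G)=\frac12\sum_{G\in\mathcal G}|\hat p_G-p|.$$

The variable $Y=m(\hat p_G-p)$ has variance $v=mp(1-p)$ and fourth moment at most $3v^2+v$. By (14),

$$\mathbb E|Y|\ge v/\sqrt{3v+1}\ge c\min\{mp,\sqrt{mp}\}.$$

Summing over $G$ gives $\mathbb E\,\mathrm{Gap}(S)\ge c\min\{1,\sqrt{|\mathcal G|/m}\}$. ∎
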